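# Newton's Method Solves Random Linear Programs and Non-Smooth Regression in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization with a non-smooth loss or with linear inequality constraints, a class that contains quantile regression and linear programming. The features are Gaussian with arbitrary covariance, and the offsets and linear terms carry Gaussian noise of any fixed variance. We prove that on strictly feasible instances the central path of the logarithmic barrier has polylogarithmic expected length in the local $\ell_\infty$ norm. As a result, a Newton-type method finds the *exact* minimizer from a cold start, with high probability, by solving $\mathrm{polylog}(n)$ linear systems. The bound does not depend on the condition number, and each step can be distributed by summing local Hessians and gradients. The rigorous iteration bounds we know of for these problems, in the worst case or on average, are polynomial in the dimension. Logarithmic behavior of interior-point methods has long been observed and was predicted by a heuristic argument in 1993.

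## 1 Introduction

On a parallel or distributed system, the running time of an optimization method is often set by the number of steps that must be taken one after another. Newton-type methods are attractive there because they take few steps. Wang, Roosta-Khorasani, Xu and Mahoney [1] made this precise for their distributed method GIANT: on ridge regression with incoherent data, its iteration count is logarithmic in both the condition number and the accuracy. For other smooth losses their fast rate is local. They left strong bounds for constrained and non-smooth problems open.

This gap is present even for Newton's method with exact Hessians. The standard way to apply it to such problems is to follow the central path of a logarithmic barrier. Theory then gives about $\sqrt n$ iterations for $n$ samples or constraints, while practice typically takes a few dozen. No polylogarithmic bound is expected for all inputs, because linear programming is P-hard [2]. It is natural to ask whether one holds for random inputs. We show that it does.

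Section 1.1 discusses earlier bounds and Section 1.2 lists the contributions. Section 2 defines the problem, Section 3 describes the method, and Section 4 states the guarantees. The proofs are in the appendices.

### 1.1 Related Work

In the worst case, path following takes $O(\sqrt n\log\frac1\varepsilon)$ iterations [3]. Weighted barriers reduce this to $\tilde O(\sqrt d\log\frac1\varepsilon)$ in dimension $d$ [4]. Long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations [5].

Mizuno, Todd and Ye [6] anticipated that a wide-neighborhood method takes $O(\log n\log\frac1\varepsilon)$ iterations. They treat the rescaled constraint subspace at each iteration as uniformly random, and they point out that this assumption is not rigorous, since the scaling depends on the data. Rigorous analyses of random programs [7, 8] and of smoothed programs [9] bound the accuracy needed to start and to terminate. They keep a worst-case rate of progress, so their bounds remain polynomial. Portnoy and Koenker [10] developed barrier methods for quantile regression.

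Table 1 compares the bounds. The input models differ from row to row.

**Table 1.** Numbers of Newton-type iterations.

| Work | Problem and input | Iterations |
|---|---|---|
| GIANT [1] | smooth loss, incoherent data | logarithmic; local unless the loss is quadratic |
| Renegar [3] | LP, worst case | $O(\sqrt n\log\frac1\varepsilon)$ |
| Lee and Sidford [4] | LP, worst case | $\tilde O(\sqrt d\log\frac1\varepsilon)$ |
| Mizuno, Todd and Ye [6] | LP, heuristic | $O(\log n\log\frac1\varepsilon)$, not proved |
| Ye [7] | LP, random | $O(\sqrt n\log n)$ |
| Anstreicher et al. [8] | LP, random, infeasible start | $O(n\log n)$ |
| Dunagan et al. [9] | LP, smoothed | $\tilde O(\sqrt n\log\frac1\varepsilon)$ |
| **This work** | LP and quantile loss, random | $\mathrm{polylog}(n)$, exact solution |

Several of our tools are borrowed. Continuing a loss quadratically outside an interval is a device used in [11], and Newton steps within an $\ell_\infty$ box appear in [12]. Isolating one sample is the idea of the leave-one-out method of high-dimensional statistics [13]. Our change of variables is of Kac–Rice type, and the coordinate $h$ in Appendix A is the one behind the Chen–Harker–Kanzow–Smale smoothing function.

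### 1.2 Contributions

- We bound the speed of the ordinary, unweighted central path. When the barrier parameter $\mu$ decreases, the largest relative velocity of any multiplier is $\mathrm{polylog}(n/\mu)$ in expectation. The deterministic bound is $\sqrt n$. The estimate holds all the way to the optimal vertex.

- We deduce global convergence to the exact minimizer in $\mathrm{polylog}(n)$ Newton-type steps. The loss has no curvature, there is no regularizer, and no feasible point is supplied.

- It follows that these random linear programs can be solved in polylogarithmic parallel depth.

## 2 Problem Formulation

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, let $b,c\in\mathbb R^n$, and let $U\in(0,\infty]$. We consider

$$
\min_{w\in\mathbb R^d}\ \sum_{j=1}^n\Big[\ell(x_j^Tw+b_j)+c_j\,x_j^Tw\Big],\qquad \ell(s)=U\max\{-s,0\},\tag{1}
$$

with $\infty\cdot0=0$. For $U=\infty$ this is the linear program $\min\{c^TXw: Xw+b\ge0\}$. For $U=1$ and $c_j=1-\tau$ it is $\tau$-quantile regression with responses $-b_j$.

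Fix $U$, a noise level $\sigma>0$, and $\delta\in(0,\frac12]$. All constants may depend on these three numbers and on nothing else, and $n$ exceeds a large constant.

**Assumption 1.** The rows $x_j$ are i.i.d. $\mathcal N(0,\Sigma)$ for an arbitrary $\Sigma\succ0$. Independently of $X$ and of each other, $b\sim\mathcal N(\bar b,\sigma^2I)$ and $c\sim\mathcal N(\bar c,\sigma^2I)$, where $\|\bar b\|_\infty,\|\bar c\|_\infty\le1/\delta$. The dimension satisfies $\log^2n\le d\le(1-\delta)n$. If $U=\infty$, then also $d\ge\delta n$.

For finite $U$ this includes $n\gg d$. Adding any signal $Xw^\circ$ to the responses only translates $w$. The noise in $b$ is label noise, and the noise in $c$ is a random linear term in the objective.

Write $L=\mathrm{range}(X)$. It is a uniformly random $d$-dimensional subspace of $\mathbb R^n$, whatever $\Sigma$ is.

## 3 Algorithm Description

### 3.1 Gradient and Hessian

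For $\mu>0$, the logarithmic barrier replaces $\ell$ by

$$
\psi_\mu(s)=\max_{0<y<U}\big\{-ys+\mu\log y+\mu\log(U-y)\big\}.
$$

Here and below, terms containing $U-y$ are omitted when $U=\infty$. The maximizer $y=-\psi_\mu'(s)$ is the *multiplier*. It lies on the curve

$$
s=\frac\mu y-\frac\mu{U-y}.\tag{2}
$$

Define the local widths

$$
p(y)=\big(y^{-2}+(U-y)^{-2}\big)^{-1/2},\qquad q=\mu/p .
$$

Then $\psi_\mu''=p^2/\mu$ and $|s|\le q$. The function $p$ is 1-Lipschitz and at most $\min\{y,U-y\}$.

The smoothed objective has gradient $X^T(c-y)$ and Hessian $X^T\mathrm{diag}(p_j^2/\mu)X$. Its minimizer defines the *central point* $(s(\mu),y(\mu))$. This is the unique pair with $s\in b+L$ and $y\in c+L^\perp$ that satisfies (2) in every coordinate.

### 3.2 Clipped Newton Steps

Given an interval $I_j\subset(0,U)$, the *clipped loss* of sample $j$ equals $\psi_\mu$ where the multiplier lies in $I_j$. Beyond each endpoint it is continued by its second-order Taylor polynomial. If the minimizer of the clipped objective has all its multipliers in their intervals, it is the central point. Conversely, a central point with multipliers in the intervals minimizes the clipped objective.

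Suppose that $\tilde y$ approximates $y(\mu)$, and put $\tilde p_j=p(\tilde y_j)$. A *trial* of a value $\mu'\in[\mu/2,\mu]$ clips $\psi_{\mu'}$ to $I_j=[\tilde y_j-\tilde p_j/2,\ \tilde y_j+\tilde p_j/2]$. On the resulting objective $\tilde f$ it takes $O(\log n)$ steps

$$
w\leftarrow w-\tfrac49H^{-1}\nabla\tilde f(w),\qquad H=X^T\mathrm{diag}(\tilde p_j^2/\mu')X.\tag{3}
$$

The trial is *accepted* if every new multiplier is within $\tilde p_j/4$ of $\tilde y_j$.

### 3.3 The Global Method

Let $\mu_0=1/\log^2n$ and $\mu_1=n^{-12}$.

1. **Start.** Clip $\psi_{\mu_0}$ to $\{y:1/T\le p(y)\le T\}$, where $T$ is a large enough fixed power of $\log n$. Minimize by gradient descent preconditioned with $X^TX$, starting from the minimizer of $\|Xw+b\|_2$.

2. **Iterate** until $\mu=\mu_1$. Try $\mu'=\max\{\mu/2,\mu_1\}$. If it is rejected, bisect in $\log\mu'$ until an accepted value and a rejected value are within $1/(20\sqrt n)$ of each other. Move to the accepted value.

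3. **Round.** Put $\nu=d/n$ if $U<\infty$ and $\nu=1$ otherwise. Solve the equations $x_j^Tw+b_j=0$ over all $j$ with $-\nu U<s_j-\nu y_j<0$.

### 3.4 Time and Communication Complexities

We count real arithmetic operations, including square roots and comparisons. All trials in one iteration use the same matrix $H$ up to a scalar. An iteration therefore needs one factorization and $O(\log^2n)$ gradients.

If the samples are split among workers, an iteration uses one Reduce of a $d\times d$ matrix and $O(\log^2n)$ rounds with $O(d)$-word messages. Unlike GIANT, the method does communicate Hessians.

## 4 Theoretical Analysis

A random instance of (1) may be infeasible or unbounded. The guarantees concern instances that are strictly feasible with a fixed margin.

**Definition 1 (Regularity).** An instance is *regular* if some $y^\circ\in c+L^\perp$ has all entries in $[\delta,\min\{U-\delta,1/\delta\}]$ and, when $U=\infty$, some $s^\circ\in b+L$ has all entries in $[\delta,1/\delta]$. We denote this event by $\mathcal R$.

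**Remark 1.** The algorithm is not given $s^\circ$ or $y^\circ$. The probability of $\mathcal R$ tends to one in each of the following cases (see Appendix A.2).

- $U<\infty$, $\delta\le\min\{U/4,1/U\}$, and $n/d$ exceeds a large constant.
- $U=\infty$, $\bar b=\bar c=(1,\dots,1)$, and $\sigma$ is small in terms of $\delta$.

### 4.1 Length of the Central Path

A dot denotes the derivative with respect to $\log\mu$ along the central path. Define the speed and the length of the path by

$$
\Theta(\mu)=\max_j\frac{|\dot y_j|}{p(y_j)},\qquad \mathrm{Len}(\mu',\mu)=\int_{\mu'}^{\mu}\Theta(t)\,\frac{dt}t .
$$

For a linear program, $\Theta=\|d\log y/d\log\mu\|_\infty$.

**Theorem 1.** There is an absolute constant $k$ such that, under Assumption 1, for every $\mu\in(0,\mu_0]$,

$$
\mathbb E\big[\mathbf 1_{\mathcal R}\,\Theta(\mu)\big]\le C\log^k\frac n\mu .
$$

Consequently $\mathbb E[\mathbf 1_{\mathcal R}\,\mathrm{Len}(\varepsilon,\mu_0)]\le C\log^{k+1}(n/\varepsilon)$ for every $\varepsilon\in(0,\mu_0)$.

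**Remark 2.** The two sources of randomness have separate roles. The noise in $b$ and $c$ makes the velocity small on average over the coordinates. The randomness of $X$ prevents the velocity from concentrating on a few coordinates. We treat one value of $\mu$ at a time, using the exact joint law of the data and the central point, so no independence between iterations is assumed.

### 4.2 Global Convergence

**Theorem 2.** There is an absolute constant $k$ such that the following holds under Assumption 1 for every $\eta\in(0,1)$. Outside an event of probability $\eta+1/n$, if the instance is regular, the method of Section 3 returns an exact minimizer of (1) after at most $C\eta^{-1}\log^kn$ gradient evaluations and linear system solves.

Linear systems can be solved in arithmetic depth $O(\log^2n)$ [14]. Taking $\eta=1/\log n$ gives the following.

**Corollary 3.** Outside an event of probability $o(1)$, a regular instance can be solved exactly in arithmetic depth $\mathrm{polylog}(n)$ with polynomial work.

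## 5 Conclusions and Future Work

On the random instances studied here, a Newton-type method converges globally in polylogarithmically many steps, with constraints or without smoothness. The reason is that the classical central path is short in the local $\ell_\infty$ norm.

The result has several limits. The proof needs noise in $c$ as well as in $b$, so it does not cover quantile regression without the random linear term. Its constants deteriorate quickly as $\sigma\to0$, and we have not optimized the exponent $k$. The features must be Gaussian, or more generally span a uniformly random subspace. The step (3) also differs from the correctors in production solvers, although Theorem 1 concerns the path they follow. Removing these restrictions is open.

## Appendix A. Proof of the Main Results

### A.1 Notation

Let $\mathcal L=\log(n/\mu)$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions. We write $A\preccurlyeq B$ for $A\le C\mathcal L^kB$ with an absolute exponent $k$. Small positive constants are denoted $c_0$ and may change between uses. The norm $\|\cdot\|$ is Euclidean, $P_V$ is the orthogonal projector onto $V$, and $P=P_L$. At the central point put

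$$
z=s-b\in L,\qquad v=y-c\in L^\perp .
$$

**The velocity.** Differentiating (2) gives

$$
\dot s\in L,\qquad\dot y\in L^\perp,\qquad \frac{\dot y_j}{p_j}+\frac{\dot s_j}{q_j}=\frac{s_j}{q_j}\in[-1,1].\tag{4}
$$

Since $p_jq_j=\mu$, the vectors $(\dot y_j/p_j)$ and $(\dot s_j/q_j)$ are orthogonal. Their sum has norm at most $\sqrt n$, so

$$
|\dot y_j|\le\sqrt n\,p_j,\qquad|\dot s_j|\le\sqrt n\,q_j,\qquad\Theta\le\sqrt n.\tag{5}
$$

**A coordinate on the curve.** Fix $\mu\le\mu_0$. Put $\nu=1$ if $U=\infty$, and $\nu=\max\{d/n,\mu\}$ otherwise. Put $W=\sqrt{\nu\mu}$, so that $\mu\le W\le\nu$. We parametrize the curve (2) by $h=s-\nu y\in\mathbb R$ and define

$$
\lambda=q+\nu p,\qquad S=\frac{ds}{dh}=\frac q\lambda,\qquad \xi=(1-S)s .
$$

Then $-\nu\,dy/dh=1-S$. With $\dot h:=\dot s-\nu\dot y$, equation (4) gives, in each coordinate,

$$
\dot s=S\dot h+\xi,\quad \nu\dot y=-(1-S)\dot h+\xi,\quad S(1-S)=\frac{W^2}{\lambda^2},\quad|\xi|\le\frac{W^2}\lambda\le W.\tag{6}
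$$

The *corners* are $h=0$ and, if $U<\infty$, $h=-\nu U$. We have

$$
\lambda\asymp W+\mathrm{dist}(h,\text{corners}).\tag{7}
$$

Indeed, for $y\le U/2$ the nearest corner is $0$. With $h'=\mu/y-\nu y$ we have $\lambda\asymp\mu/y+\nu y=\sqrt{h'^2+4W^2}$ and $|h-h'|\le2\mu/U\lesssim W$. The case $y\ge U/2$ is symmetric.

### A.2 Analysis of the Random Instance

**Lemma 4 (Kashin [15]; Garnaev and Gluskin [16]).** Let $V\subset\mathbb R^n$ be a uniformly random subspace of codimension $r$. With probability at least $1-2e^{-c_0r}$, every $u\in V$ satisfies $\|u\|\le C\sqrt{\log(en/r)/r}\,\|u\|_1$. The constants are absolute.

Let $\mathcal E$ be the event on which:

- the conclusion of Lemma 4 holds for $L$ and for $L^\perp$;
- $d/(2n)\le P_{jj}\le2d/n$ and $1-P_{jj}\ge\delta/2$ for all $j$;
- $\|b\|+\|c\|\le C\sqrt n$.

Since $d\ge\log^2n$, Lemma 4 and chi-square tail bounds give $\mathbb P(\mathcal E^c)\le n^{-3}$.

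Remark 1 follows by duality. The $\ell_\infty$ distance from a vector $e$ to $V^\perp$ is $\max_{u\in V}\langle e,u\rangle/\|u\|_1$. By Lemma 4 this is $O_\delta(\|P_Ve\|/\sqrt n)$ when $V$ has codimension at least $\delta n$. In the first case apply this to $e=c-\frac U2\mathbf 1$. In the second apply it to $b-\bar b$ and $c-\bar c$.

The central path exists on $\mathcal R$ by strict feasibility. The next lemma is proved in Appendix B.

**Lemma 5 (Norms).** On $\mathcal R\cap\mathcal E$ we have $\|z\|+\|v\|\le C_0\sqrt n$ for all $\mu\le1$. For each such $\mu$, outside a further event of probability $n^{-3}$, we also have $\|z\|\lesssim\sqrt d$.

**Lemma 6 (Change of variables).** Fix $L$ and $\mu$. On the event that the central point exists, $(z,v,h)\in L\times L^\perp\times\mathbb R^n$ has density proportional to $\mathcal J(L,h)\prod_jf_j(h_j)$, where

$$
f_j(h)=\exp\Big(-\frac{(s(h)-z_j-\bar b_j)^2+(y(h)-v_j-\bar c_j)^2}{2\sigma^2}\Big)
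$$

and $\mathcal J=|\det(P-\mathrm{diag}(S_i))|$. If the columns of $Q$ are an orthonormal basis of $L$, then

$$
\mathcal J=\Big(\prod_iS_i\Big)\det\Big(Q^T\mathrm{diag}\big(\tfrac{1-S_i}{S_i}\big)Q\Big)=\sum_{|B|=d}\det(Q_B)^2\prod_{i\in B}(1-S_i)\prod_{i\notin B}S_i.\tag{8}
$$

The first formula also holds with $L^\perp$ in place of $L$ and with $S_i$ and $1-S_i$ exchanged.

*Proof.* The map $(z,v,h)\mapsto(b,c)=(s(h)-z,\ y(h)-v)$ is a bijection onto the instances that have a central point, because that point is unique. Its Jacobian equals that of $h\mapsto(I-P)s(h)+Py(h)$. The derivative of this map is $(I-P)S-\nu^{-1}P(I-S)$, whose determinant is $\nu^{-d}\det(S-P)$. Sylvester's identity and the Cauchy–Binet formula give (8). ∎

### A.3 Analysis of the Velocity

The following lemmas hold for each $\mu\le\mu_0$. They are proved in Appendices C and D.

**Lemma 7 (Average velocity).** We have

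$$
\mathbb E\big[\mathbf 1_{\mathcal R\cap\mathcal E}(\|\dot s\|_1+\|\dot y\|_1)\big]\preccurlyeq nW.
$$

At $\mu=\mu_1$, the probability that $\mathcal R\cap\mathcal E$ holds and some $h_j$ is within $2n^{-3}$ of a corner is $\preccurlyeq n^{-2}$.

**Lemma 8 (Delocalization).** On $\mathcal R\cap\mathcal E$, outside an event of probability $n^{-2}$, we have $\|s\|_\infty+\|y\|_\infty\preccurlyeq1$. On the same event, every $j$ with $\dot s_j\dot y_j<0$ satisfies

$$
|\dot s_j|\preccurlyeq\|\dot s\|/\sqrt n,\qquad|\dot y_j|\preccurlyeq\|\dot y\|/\sqrt d .
$$

### A.4 Analysis of the Clipped Newton Step

Call a computed point *accurate* if its slacks and multipliers differ from the central ones by at most $n^{-5}q_j$ and $n^{-5}p_j$.

**Lemma 9.** Start a trial of $\mu'$ from an accurate point for $\mu$. If the trial is accepted, its output is accurate for $\mu'$. If $\mathrm{Len}(\mu',\mu)\le1/10$, it is accepted.

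*Proof.* On $I_j$ we have $p\in[\tilde p_j/2,3\tilde p_j/2]$. Hence $\frac14H\preceq\nabla^2\tilde f\preceq\frac94H$ everywhere, and (3) contracts the error in the $H$-norm by the factor $8/9$.

The curve for $\mu'$ passes through $(\frac{\mu'}\mu s_j(\mu),y_j(\mu))$, and $|s_j|\le q_j$. So at the starting point the clipped multipliers are within $O(\tilde p_j)$ of $y_j(\mu)$. Since $X^T(c-y(\mu))=0$, the initial error in the $H$-norm is $O(\sqrt{n\mu})$. Thus $O(\log n)$ steps reach the clipped minimizer to relative accuracy $n^{-6}$ in every coordinate. After an acceptance, that minimizer has its multipliers inside the intervals, so it is the central point.

Along the path, $|\dot p_j|\le|\dot y_j|\le\Theta p_j$. If the length is at most $1/10$, Grönwall's inequality gives $|y_j(\mu')-y_j(\mu)|\le(e^{1/10}-1)\,p(y_j(\mu))$. The central point for $\mu'$ is then the clipped minimizer, and the test succeeds. ∎

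### A.5 Completing the Proofs

**Proof of Theorem 1.** Work on the event of Lemma 8. If $\dot s_j\dot y_j\ge0$, then $|\dot y_j|/p_j\le1$ by (4). Otherwise Lemmas 4 and 8 give

$$
|\dot s_j|\preccurlyeq\|\dot s\|_1/n,\qquad|\dot y_j|\preccurlyeq\|\dot y\|_1/d.
$$

If $U<\infty$ and $\nu=\mu$, then $q_j\ge\mu/U=W/U$ for every $j$. In all other cases $d\gtrsim\nu n$, and $q_j\cdot\nu p_j=W^2$ implies $q_j\ge W$ or $p_j\ge W/\nu$. When $q_j\gtrsim W$ we use the first bound together with (4). Otherwise we use the second. This yields

$$
\Theta\preccurlyeq1+\frac{\|\dot s\|_1+\|\dot y\|_1}{nW}.
$$

By Lemma 7, the expectation of the right side on $\mathcal R\cap\mathcal E$ is $\preccurlyeq1$. By (5), the excluded events contribute at most $2n^{-2}\sqrt n$. Integration in $\log\mu$ gives the bound on the length. ∎

**Proof of Theorem 2.** We treat the three phases in turn.

*Start.* If $U=\infty$, then $p=y$ and $q=s$. If $U<\infty$, then $p\le U$ and $q\lesssim|s|+\mu$. So Lemma 8 at $\mu_0$ shows that all central widths $p_j$ lie in $[1/T,T]$. The central point therefore minimizes the clipped objective, whose condition number relative to $X^TX$ is at most $T^4$. The initial error in the slacks is $\|Ps(\mu_0)\|\lesssim\sqrt n$. Hence $O(T^4\log n)$ steps give an accurate point.

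*Iterate.* Suppose an iteration ends with a bisection. By Lemma 9, the path from $\mu$ to the rejected value has length more than $1/10$. By (5), the part between the accepted and rejected values has length at most $1/20$. So the iteration covers length at least $1/20$. The number of iterations is therefore at most $20\,\mathrm{Len}(\mu_1,\mu_0)+O(\log n)$. Theorem 1 and Markov's inequality bound this outside an event of probability $\eta$.

*Round.* Since $W\le\sqrt\mu$, Lemma 7 gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal R\cap\mathcal E}\int_0^{\mu_1}(\|\dot s\|_1+\|\dot y\|_1)\frac{d\mu}\mu\Big]\le n^{-5}\,\mathrm{polylog}(n).
$$

Outside an event of probability $n^{-2}\mathrm{polylog}(n)$, the path thus converges to a pair $(s^\star,y^\star)$ within $\ell_1$ distance $n^{-3}$ of the central point for $\mu_1$. The limit satisfies the optimality conditions of (1).

By the second part of Lemma 7, we may assume that no $h_j(\mu_1)$ is within $2n^{-3}$ of a corner. Lemma 5 gives $p_j,q_j\lesssim\sqrt n$, so the computed $h_j$ has error $O(n^{-9/2})$. The rounding step therefore selects exactly the indices with $0<y_j^\star<U$, and these have $s_j^\star=0$.

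Almost surely there are at least $d$ such indices. Otherwise $X^Tc=X^Ty^\star$ would lie in one of finitely many proper affine subspaces determined by $X$. Any $d$ rows of $X$ are almost surely independent, so the selected equations determine the minimizer. The exceptional events have total probability at most $\eta+1/n$. ∎

## Appendix B. Proof of Lemma 5 (Norms)

If $U=\infty$, then $\langle s-s^\circ,y-y^\circ\rangle=0$ gives $\delta(\|s\|_1+\|y\|_1)\le n\mu+n/\delta^2$.

If $U<\infty$, then $\|y\|_1\le Un$, and (2) gives

$$
(y_j^\circ-y_j)s_j=\mu\Big(\frac{y_j^\circ}{y_j}+\frac{U-y_j^\circ}{U-y_j}-2\Big)\ge\delta|s_j|-2\mu.
$$

The left sides sum to $\langle y^\circ-y,b\rangle\le U\|b\|_1$. In both cases $\|z\|_1+\|v\|_1\lesssim n$. Lemma 4 converts this to the Euclidean bound for $z$, and for $v$ when $U=\infty$. For finite $U$ we have $\|v\|\le U\sqrt n+\|c\|$ directly.

For the second claim put $\rho=C_1\sqrt{d/n}$, with $C_1$ large. If $U=\infty$ or $\rho>1$, then $d\gtrsim n$ and we are done. Otherwise take $\Sigma=I$, which does not change the law of $L$, and define

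$$
g(w)=\sum_j\big[\psi_\mu(b_j+x_j^Tw)-\psi_\mu(b_j)\big].
$$

For $\|w\|=\rho$, let $m_j\in[0,U\rho]$ be the expectation of the $j$-th term given $b$. It depends only on $b_j$ and $\rho$.

The integral of $\psi_\mu''$ over $[-4/U,4/U]$ is at least $U/2$. Hence the convex function $t\mapsto\mathbb E\psi_\mu(b_j+t)$ has second derivative at least $c_0$ on $[-1,1]$, and $\mathbb Em_j\ge c_0\rho^2$. By a Chernoff bound, $\sum_jm_j\ge c_0n\rho^2$ with probability at least $1-e^{-c_0d}$.

The function $\psi_\mu$ is $U$-Lipschitz. Symmetrization, the contraction inequality and Gaussian concentration in $X$ give

$$
\sup_{\|w\|=\rho}\Big|g(w)-\sum_jm_j\Big|\lesssim\rho\sqrt{nd},\qquad \|X^Tc\|\lesssim\sqrt{nd},\qquad\|X\|\lesssim\sqrt n,
$$

with probability $1-O(e^{-c_0d})$. So on the sphere $\|w\|=\rho$, the smoothed objective exceeds its value at zero by at least $c_0n\rho^2-C\rho\sqrt{nd}>0$. By convexity its minimizer lies inside the sphere, and $\|z\|\lesssim\rho\sqrt n\lesssim\sqrt d$. ∎

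## Appendix C. Proof of Lemma 7 (Average Velocity)

Fix a subspace $L$ that satisfies the conditions in $\mathcal E$. Let $\mathcal G$ be the event that the central point exists and $\|z\|+\|v\|\le C_0\sqrt n$. It contains $\mathcal R\cap\mathcal E$. Throughout this appendix, $\mathbb E$ integrates over $(b,c)$ on $\mathcal G$. The symbol $\mathbb E_j$ is the conditional expectation given $z$, $v$ and all $h_i$ with $i\ne j$. These variables determine whether $\mathcal G$ holds.

**Step 1: a deterministic inequality.** Substitute (6) into $\langle\dot s,\dot y\rangle=0$ and divide by $W^2$. This gives

$$
\sum_j\frac{\dot h_j^2}{\lambda_j^2}\le\sum_j\Big(\frac{|\dot h_j|}{\lambda_j}+\frac{W^2}{\lambda_j^2}\Big).\tag{9}
$$

We will show that, in expectation, the left side grows quadratically with the average velocity and the right side only linearly.

**Step 2: one coordinate.** By (8), $\mathcal J=A_0(1-S_j)+A_1S_j$, where $A_0,A_1\ge0$ do not depend on $h_j$. Put

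$$
a=\frac{A_0}{A_0+A_1},\qquad J=a(1-S)+(1-a)S\le1,\qquad Z=\int Jf_j\,dh .
$$

By Lemma 6, the conditional density of $h_j$ is $Jf_j/Z$.

Since $P\dot h=\dot s$, equation (6) reads $(P-\mathrm{diag}(S_i))\dot h=\xi$. In Cramer's rule for $\dot h_j$, the cofactors of column $j$ do not involve $h_j$, and the diagonal one is $\pm(A_0-A_1)$. Hence there is a number $\Omega_j\ge0$, not depending on $h_j$, such that

$$
\Omega_j-W\le J\,|\dot h_j|\le\Omega_j+W.\tag{10}
$$

The factor $J$ in (10) cancels the one in the density.

Let $\pi_j=\frac aZ\int(1-S)f_j\,dh$. This is the conditional expectation of the share of (8) contributed by the sets $B\ni j$. These shares sum to $d$, so

$$
\mathbb E\sum_j\pi_j\le d\le\nu n.\tag{11}
$$

**Step 3: the density near the corners.** Let $\Lambda=C_2\sqrt{\mathcal L}$, with $C_2$ large. Since $\mu\le\mu_0$, the number $\mu\Lambda^2$ tends to zero with $n$, uniformly in $\mu$.

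The set $\{p\le1/\Lambda,\ q\le1/\Lambda\}$ consists of one *corner arc* around each corner. Along such an arc, $s$ and $y$ each vary by $\asymp1/\Lambda$. So on the arc $\int S\,dh\asymp1/\Lambda$ and $\int(1-S)\,dh\asymp\nu/\Lambda$.

Let $\mathcal N$ be the corner arc if $U=\infty$, and let $\mathcal N=\{q\le1/\Lambda\}$ if $U<\infty$. On $\mathcal N$ the quantities $s,y,p,q$ are bounded by a constant. By (7),

$$
\int_{\mathcal N}\frac{dh}\lambda\lesssim\mathcal L,\qquad\int_{\mathcal N}\frac{W^2}{\lambda^2}\,dh\lesssim W.\tag{12}
$$

Call $j$ *moderate* if $|z_j|+|v_j|\le\Lambda$. If $j$ is not moderate and $h_j\in\mathcal N$, then $|b_j|+|c_j|\ge\Lambda-C$. This has probability at most $(\mu/n)^5$. By (5), such events contribute $O(W)$ in total to the upper bounds in Step 4, and we omit them there.

Let $j$ be moderate. Then $f_j$ varies by at most a constant factor along each corner arc. Let $F$ be its maximum over the corner arcs. We claim $f_j\lesssim F$ on all of $\mathcal N$. Only finite $U$ needs checking. There $|s|\le1/\Lambda$ on $\mathcal N$, and on a subinterval of $[0,U]$ a Gaussian function of $y$ is at most $e^{U^2/(2\sigma^2)}$ times its larger endpoint value.

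Put $G_j=F/Z$ for moderate $j$, and $G_j=0$ otherwise. Integrating over the arc on which $F$ is attained gives

$$
\int Sf_j\,dh\gtrsim\frac F\Lambda,\qquad\int(1-S)f_j\,dh\gtrsim\frac{\nu F}\Lambda.\tag{13}
$$

Hence $(1-a)G_j\lesssim\Lambda$ and $aG_j\lesssim\Lambda\pi_j/\nu$. By (11),

$$
\mathbb E\sum_jG_j\preccurlyeq n.\tag{14}
$$

The conditional density of $h_j$ is $\lesssim G_j$ on $\mathcal N$. At $\mu=\mu_1$, the set $\mathcal N$ contains all points within $2n^{-3}$ of a corner, by (7). So (14) proves the second claim of the lemma.

**Step 4: the right side of (9).** For moderate $j$, equations (6), (10) and (13) give

$$
\mathbb E_j|\dot s_j|\ge c_0\,G_j(\Omega_j-W)/\Lambda-W .
$$

Therefore

$$
G_j(\Omega_j+W)\preccurlyeq M_j:=\mathbb E_j|\dot s_j|+(1+G_j)W .
$$

Combining this with (10) and (12),

$$
\mathbb E_j\Big[\mathbf 1_{\mathcal N}\Big(\frac{|\dot h_j|}{\lambda_j}+\frac{W^2}{\lambda_j^2}\Big)\Big]\preccurlyeq M_j .
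$$

Outside $\mathcal N$ we have $\lambda\ge1/\Lambda$. There the same summand is at most $\Lambda(|\dot s_j|+|\dot y_j|+W)$, for every $j$. With (9) and (14) we obtain

$$
\mathbb E\sum_j\frac{\dot h_j^2}{\lambda_j^2}\preccurlyeq\mathbb E\|\dot s\|_1+\mathbb E\|\dot y\|_1+nW.\tag{15}
$$

For finite $U$ we can also bound $\dot y$ by $\dot s$. We have $\int(1-S)\,dh=\nu U$ and $W^2/\nu\le W$. So for moderate $j$, (6), (10) and (12) give

$$
\mathbb E_j[\mathbf 1_{\mathcal N}|\dot y_j|]\lesssim G_j(\Omega_j+W)+G_jW\mathcal L\preccurlyeq M_j.
$$

Outside $\mathcal N$, (4) gives $|\dot y_j|\le\mu\Lambda+\mu\Lambda^2|\dot s_j|$. Hence

$$
\mathbb E\|\dot y\|_1\preccurlyeq\mathbb E\|\dot s\|_1+nW\qquad(U<\infty).\tag{16}
$$

**Step 5: the left side of (9).** Call $j$ *good* if $|z_j|+|v_j|\le R$, where $R$ is a large constant. Good indices are moderate. On $\mathcal G$, at most $C_0^2n/R^2$ indices are not good.

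By Cauchy–Schwarz and Lemma 4, those indices carry at most half of the $\ell_1$ norm of any vector in $L$, once $R$ is large. When $U=\infty$ the same holds for $L^\perp$. Define

$$
m=\mathbb E\sum_{j\text{ good}}|\dot h_j|,
$$

which is finite by (5) and (7). Using (6), and (16) when $U$ is finite, we get

$$
\mathbb E\|\dot s\|_1+\mathbb E\|\dot y\|_1\preccurlyeq m+nW.\tag{17}
$$

For good $j$ we have $F\asymp1$, and $f_j\asymp1$ on $[-W,W]$, where $\lambda\lesssim W$. Also $\int f_j\,dh=\int f_j\,ds+\nu\int f_j\,|dy|\lesssim1$. By (10) and $J\le1$,

$$
\mathbb E_j|\dot h_j|\lesssim G_j(\Omega_j+W),\qquad\mathbb E_j\frac{\dot h_j^2}{\lambda_j^2}\gtrsim G_j\frac{(\Omega_j-W)_+^2}W .
$$

For every $t\ge1$ we have $(\Omega-W)_+^2/W\ge2t(\Omega+W)-5t^2W$. Sum over the good indices, take expectations, and use (14), (15) and (17). The result is

$$
t\,m\le C\mathcal L^k\big(m+t^2nW\big)\qquad\text{for all }t\ge1,
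$$

with $C$ and $k$ independent of $t$. The choice $t=2C\mathcal L^k$ gives $m\preccurlyeq nW$. Now (17) proves the lemma, because all bounds are uniform in $L$. ∎

## Appendix D. Proof of Lemma 8 (Delocalization)

**Step 1: a fact about random directions.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^r$. Fix a vector $u$ and a positive definite matrix $N$ whose spectrum is covered by $B$ intervals of the form $[\beta,2\beta]$. For $\gamma>0$, with probability at least $1-4Be^{-\gamma^2/2}$,

$$
\langle\theta,\pm u-\tau N\theta\rangle\le4\gamma\sqrt{B/r}\,\|\pm u-\tau N\theta\|\quad\text{for all }\tau\ge0\text{ and both signs.}\tag{18}
$$

To prove this, let $g$ be standard Gaussian and split all vectors along the $B$ spectral subspaces. With probability at least $1-2Be^{-\gamma^2/2}$, each block satisfies $|\langle g_i,u_i\rangle|\le\gamma\|u_i\|$. Put $t_i=\pm u_i-\tau Ng_i$.

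If $\|g_i\|\le2\gamma$, then $\langle g_i,t_i\rangle\le2\gamma\|t_i\|$. Otherwise

$$
\langle g_i,t_i\rangle\le\gamma\|t_i\|+\tau\big(\gamma\|Ng_i\|-\langle g_i,Ng_i\rangle\big)\le\gamma\|t_i\|,
$$

because $\|Ng_i\|\le2\beta\|g_i\|$ and $\langle g_i,Ng_i\rangle\ge\beta\|g_i\|^2$. Summing gives $\langle g,t\rangle\le2\gamma\sqrt B\|t\|$. Finally, $\|g\|\ge\sqrt r/2$ with probability at least $1/2$, independently of $\theta=g/\|g\|$. This proves (18).

**Step 2: isolating a coordinate.** Let $(V,e,e')$ be either $(L,\ s-\bar b,\ y-\bar c)$ or $(L^\perp,\ y-\bar c,\ s-\bar b)$. Put $r=\dim V$ and fix an index $j$, which we write last. Let $K\subset\mathbb R^{n-1}$ be the projection of $V$ onto the other coordinates. Almost surely,

$$
V=\{(t,\langle\alpha,t\rangle):t\in K\}
$$

for a unique $\alpha\in K$. Under the uniform law of $V$, the direction $\theta=\alpha/\|\alpha\|$ is uniform on the sphere of $K$ given $K$ and $\|\alpha\|$.

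The unit vector $\zeta=(-\alpha,1)/\sqrt{1+\|\alpha\|^2}$ lies in $V^\perp$, and $K\oplus\mathbb R=V\oplus\mathrm{span}(\zeta)$. Consequently

$$
(P_{V^\perp})_{jj}=\frac1{1+\|\alpha\|^2},\qquad\langle\zeta,x\rangle=\sqrt{1+\|\alpha\|^2}\,(P_{V^\perp}x)_j\quad\text{for all }x.\tag{19}
$$

**Claim.** Let $\Gamma\ge4\mathcal L$ be deterministic. Outside an event of probability $e^{-\Gamma}$, the conditions

$$
\|h\|_\infty\le n,\quad\|\alpha\|\le n,\quad\|P_Ke_{-j}\|^2\le\Gamma r,\quad\langle\zeta,e'\rangle^2\le\Gamma\tag{20}
$$

imply $|\langle\alpha,e_{-j}\rangle|\lesssim\Gamma\|\alpha\|$. If also $\dot s_j\dot y_j<0$, they imply $|\dot e_j|\lesssim\Gamma\|\alpha\|\,\|\dot e\|/\sqrt r$.

*Proof.* Integrate $z$ and $v$ out in Lemma 6. With respect to the uniform law of $V$ times Lebesgue measure, the pair $(V,h)$ has density proportional to

$$
\mathcal J\cdot\exp\big(-(\|P_{V^\perp}e\|^2+\|P_Ve'\|^2)/(2\sigma^2)\big).
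$$

Condition on values of $K$, $\|\alpha\|$ and $h_{-j}$ that are consistent with (20). The pair $(\theta,h_j)$ then has density proportional to

$$
\mathcal J\cdot\exp\Big(-\frac{\langle\zeta,e\rangle^2+(e_j')^2-\langle\zeta,e'\rangle^2}{2\sigma^2}\Big).\tag{21}
$$

We bound this density. For $|h_i|\le n$, both $S_i$ and $1-S_i$ are at least $W^2/\lambda_i^2\ge e^{-C\mathcal L}$. When $V=L$, (8) shows that $\mathcal J$ is proportional to $S_j+(1-S_j)\langle\alpha,N'\alpha\rangle$. Here $N'$ is the inverse of the compression of $\mathrm{diag}((1-S_i)/S_i)_{i\ne j}$ to $K$. The case $V=L^\perp$ is symmetric. So $\mathcal J$ varies by a factor at most $e^{C\mathcal L}$ over all $\theta$ and $|h_j|\le n$.

Under (20), the exponential in (21) is at most $e^{C\Gamma}$. For $h_j\in[0,1]$, both $e_j$ and $e'_j$ are bounded. At least half of all directions satisfy $\langle\theta,e_{-j}\rangle^2\le2\Gamma$. On this set of pairs $(\theta,h_j)$ the exponential is at least $e^{-C\Gamma}$. Hence, wherever (20) holds, the normalized density is at most $e^{C\Gamma}$.

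It therefore suffices to prove the conclusions outside a set of directions that is determined by the conditioning and has uniform measure $e^{-C'\Gamma}$, for a large constant $C'$. The first conclusion is then the usual concentration bound for a linear function on the sphere.

For the second, (4) has the form $\dot e'_i=\phi_i-D_i\dot e_i$, where $\phi_i$ and $D_i>0$ depend only on $h_i$. The condition $\dot e'\perp V$ says that $P_K\dot e'_{-j}+\dot e'_j\alpha=0$. Let $N$ be the inverse of the compression of $\mathrm{diag}(D_i)_{i\ne j}$ to $K$, and let $u=NP_K\phi_{-j}$. Then

$$
\dot e_{-j}=u+\dot e'_j\,N\alpha,\qquad\dot e_j=\langle\alpha,\dot e_{-j}\rangle .
$$

Both $u$ and $N$ are determined by the conditioning, and $N$ has condition number at most $e^{C\mathcal L}$. If $\dot e_j\dot e'_j<0$, then $\mathrm{sign}(\dot e_j)\,\dot e_{-j}=\pm u-\tau N\theta$ with $\tau\ge0$. Apply (18) with $B\lesssim\mathcal L$ and $\gamma=C''\sqrt\Gamma$. ∎

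**Step 3: verifying the conditions.** We apply the Claim, for all $j$, with a bounded number of polylogarithmic values of $\Gamma$. Work on $\mathcal R\cap\mathcal E$. Outside an event of probability $O(n^{-3})$, the following also hold.

- The bound $\|P(s-\bar b)\|\le\|z\|+\|P(b-\bar b)\|\lesssim\sqrt d$ holds, by Lemma 5.
- Every entry of the projections of $b-\bar b$ and $c-\bar c$ onto $L$ and $L^\perp$ is $\preccurlyeq1$.
- The inner products of these two noise vectors with each vector $\zeta$ are $\preccurlyeq1$.

The last two items use that the noise is independent of $L$.

The vector $e$ differs from its noise vector by an element of $V$. So $|\langle\zeta,e\rangle|\preccurlyeq1$ and

$$
\|P_Ke_{-j}\|^2\le\|P_Ve\|^2+\langle\zeta,e\rangle^2\preccurlyeq r.
$$

For $V=L^\perp$ this uses $\|e\|\lesssim\sqrt n$ and $r\ge\delta n$. By (19), $\|\alpha\|^2\lesssim d/n$ for $V=L$, and $1+\|\alpha\|^2\lesssim n/d$ for $V=L^\perp$. Also $\|h\|_\infty\lesssim\sqrt n$. Only the last condition in (20) remains.

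*Take $V=L$ and suppose $y_j\preccurlyeq1$.* Then $(P_{L^\perp}e')_j=e'_j-(P(c-\bar c))_j$ is $\preccurlyeq1$ in absolute value, so the last condition holds by (19). Equation (19) also gives

$$
(Pe)_j=\langle\alpha,e_{-j}\rangle+\|\alpha\|^2(P_{L^\perp}e)_j .
$$

The Claim now yields

$$
|(P(s-\bar b))_j|\preccurlyeq\sqrt{d/n},\qquad|s_j|\preccurlyeq1.\tag{22}
$$

It also yields $|\dot s_j|\preccurlyeq\|\dot s\|/\sqrt n$ when $\dot s_j\dot y_j<0$.

If $U<\infty$, the supposition $y_j\preccurlyeq1$ holds for every $j$. If $U=\infty$, then $d\asymp n-d\asymp n$, and the same argument with $V=L^\perp$ shows that $s_j\le1$ implies $y_j\preccurlyeq1$. Since $s_jy_j=\mu\le1$, the supposition again holds for every $j$.

*Take $V=L^\perp$.* By (19) and (22),

$$
|\langle\zeta,e'\rangle|\lesssim\sqrt{n/d}\;|(P(s-\bar b))_j|\preccurlyeq1 .
$$

So the Claim applies. When $\dot s_j\dot y_j<0$ it gives $|\dot y_j|\preccurlyeq\sqrt{n/d}\,\|\dot y\|/\sqrt{n-d}\lesssim\|\dot y\|/\sqrt d$. A union bound over $j$ completes the proof. ∎

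## References

[1] S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. arXiv:1709.03528; NeurIPS, 2018.

[2] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[3] J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 1988.

[4] Y. T. Lee and A. Sidford. Path finding methods for linear programming. FOCS, 2014.

[5] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 1996.

[6] S. Mizuno, M. J. Todd and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 1993.

[7] Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. *Mathematics of Operations Research*, 1994.

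[8] K. M. Anstreicher, J. Ji, F. A. Potra and Y. Ye. Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Mathematics of Operations Research*, 1999.

[9] J. Dunagan, D. A. Spielman and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Mathematical Programming*, 2011.

[10] S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statistical Science*, 1997.

[11] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. STOC, 2018.

[12] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.

[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

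[14] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing*, 1976.

[15] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 1977.

[16] A. Yu. Garnaev and E. D. Gluskin. On widths of the Euclidean ball. *Doklady Akademii Nauk SSSR*, 1984.
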